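# Straggler Mitigation Without Losing Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoding a dataset lets a distributed optimizer ignore its slowest workers, but linear combinations of sparse rows are dense. For least squares with data of density $\rho$ and $s$ adversarial stragglers, known encoded gradient schemes multiply the cost by a factor of order $\min\{s,1/\rho\}$. We prove that this is unavoidable when a fixed matrix encodes the data. We then reduce the factor to $O(\log^2(2/\rho))$ for any constant fraction of stragglers, independently of the network size and the problem dimensions. The idea is to write the data as the parameters of a fixed switching network and to encode these parameters. Workers remain oblivious to the code, and the server obtains the exact gradient in one round. The scheme can hide the data and its sparsity pattern from colluding workers, and it extends to matrix factorization. Finally, we show that the squared logarithm is optimal among linear codes applied to any polynomial representation of the data of moderate degree.

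## 1 Introduction

Synchronous distributed optimization runs at the speed of its slowest machine. Karakus, Sun, Diggavi and Yin [1] proposed to remove this bottleneck by placing redundancy in the data. For the problem

$$\min_{w\in\mathbb R^p} f(w):=\tfrac12\|Xw-y\|^2,\qquad X\in\mathbb R^{n\times p},\tag{1}$$

worker $i\in[m]$ stores $(S_iX,S_iy)$ and computes gradients as though this were raw data. The server uses the first $k$ replies and ignores the other $s=m-k$. For dense data, constant redundancy then tolerates a constant fraction of stragglers, whereas replication needs redundancy $s+1$ [3].

Large datasets, however, are often sparse. If only a fraction $\rho$ of the entries of $X$ is nonzero, a dense encoding increases storage and work by the factor $1/\rho$. The last appendix of [1] raises this difficulty and proposes a sparse Steiner frame. In that memory-saving layout each data point reaches at most two workers, so two stragglers can erase it and the worst-case guarantee is lost. This leaves open whether coding can keep the benefit of sparsity while tolerating many stragglers.

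We show that it can, provided that the *positions* of the nonzero entries are encoded along with their values. A linear combination of many coordinate vectors has many nonzero entries. A linear combination of their binary addresses still consists of only $\log_2p$ numbers, and a coordinate vector is a low-degree polynomial in its address. The obstacle is that a worker cannot perform a memory lookup at a coded address. We therefore replace lookups by a switching network, which costs the same to evaluate whether its switches hold bits or arbitrary numbers.

The paper makes three contributions. (i) We recover the exact gradient of (1) from any $\eta m$ workers with redundancy $O(\eta^{-1}\log^2(2/\rho))$, for every matrix of density $\rho$. We extend the scheme to private data, corrupted replies and matrix factorization. (ii) We prove that encodings of the form $SX$ need redundancy $\Omega(\min\{s,1/\rho\})$, even for approximate gradients and in any storage format. (iii) We prove a lower bound matching (i) for schemes that apply a linear code to a polynomial representation of the data.

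**Related work.** Gradient coding [3] gives exact gradients with redundancy $s+1$. Encoded optimization [1, 2] and polynomially coded regression [4] have constant redundancy relative to the *dense* size $np$. For sparse matrix products with the optimal recovery threshold, Das et al. [6] show that each coded block must combine $\lceil k(s+1)/m\rceil$ uncoded blocks, and they attain this bound. Sparse and rateless codes for matrix products appear in [7, 8]. Applied to $Xw$ and then to the residual, such codes need two rounds and $n$-dimensional messages. Bitar et al. [9] prove a trade-off between privacy and the sparsity of secret shares. We avoid the restrictions of [6, 9] because our coded matrices need not be sparse. They only need to have short descriptions and fast multiplication. We know of no earlier one-round scheme for (1) with worst-case redundancy $o(\min\{s,1/\rho\})$ on general sparse data.

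The construction uses several known tools. The interpolation step is Lagrange coded computing [5], a form of packed secret sharing [10]. Routing by switches is due to Beneš [11], and networks that also copy their inputs were studied by Pippenger [12]. Dao et al. [13] express sparse matrices as products of butterfly factors. Encoding an address goes back to Beaver and Feigenbaum [14]. Damgård, Ishai and Krøigaard [15] combine Beneš networks with packed sharing in an interactive protocol. The new steps here are to encode a universal factorization, so that no interaction is needed, and to make its depth depend only on $\rho$. Our second lower bound combines a new structural lemma with the dimension-counting method of Shoup and Smolensky [16] and Raz [17].

## 2 Encoded Optimization Framework

Let $X$ have at most $N$ nonzero entries. Zero rows do not affect the gradient, so we assume $n\le N\le np$. Define

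$$\rho=\frac N{np},\qquad L=\log_2\frac2\rho,\qquad \eta=\frac km,\qquad s=m-k.$$

Before the optimization begins, worker $i$ receives a pair $(\widetilde X_i,\widetilde y_i)$. In iteration $t$ it receives $w_t$ and returns the $p$-dimensional vector

$$g_i(w_t)=\widetilde X_i^\top(\widetilde X_iw_t-\widetilde y_i).$$

The server hears from a set $A_t$ of $k$ workers. These sets may be chosen by an adversary who knows the code and the data, and a worker may stay silent forever.

We depart from [1] in two ways. First, as in [3, 4], the server takes a weighted sum of the replies, with weights that depend on $A_t$. Second, $\widetilde X_i$ is stored as the parameter list of a fixed factorization. Workers are still oblivious: they all run the same program, and it is the program they would run on uncoded data in this format.

The *load* of a worker is the number of scalars it stores plus the number of arithmetic operations it performs per iteration. The *redundancy* $\beta$ is the total load of all workers divided by $N$. For dense data this agrees with the redundancy factor of [1] up to a constant. The relevant regime is $N\ge kp$, since otherwise reading the replies costs the server as much as computing the gradient itself.

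## 3 Algorithms and Convergence Analysis

**Least squares.** Our main result is the following.

**Theorem 1.** *For all $n\le N\le np$ and $1\le k\le m$, there is a deterministic encoding, computable with polynomially many operations, with the following properties. For every $X$ with at most $N$ nonzero entries and every $y$, each worker has load*

$$O\!\left(\frac{NL^2}{k}+pL\right).$$

*For every $A\subseteq[m]$ with $|A|=k$, there are weights $a_{A,i}$, independent of $X$, $y$ and $w$, such that*

$$\sum_{i\in A}a_{A,i}\,g_i(w)=X^\top(Xw-y)\qquad\text{for all }w.\tag{2}$$

*In particular, $\beta=O(L^2/\eta)$ when $N\ge kp$. The constants are absolute, and the result holds over any field with at least $2m$ elements.*

The code is described in Section 4, and the proof is in Appendix B.

By (2), any gradient-based method follows the same trajectory as on a single machine, for every sequence $\{A_t\}$. For example, if $\mu I\preceq X^\top X\preceq MI$, gradient descent with step size $1/M$ satisfies

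$$f(w_t)-f(w^*)\le(1-\mu/M)^{2t}\big(f(w_0)-f(w^*)\big).$$

Unlike in [1], the limit is the exact solution, and the code need not depend on $M/\mu$. Accelerated methods and L-BFGS also keep their usual guarantees. Exact line search costs one more query, because $X^\top Xv=\nabla f(w+v)-\nabla f(w)$.

**Finite precision and privacy.** Interpolation over the reals can be badly conditioned. For fixed-point data we avoid this by computing modulo a prime. The standard protections of Lagrange coding [5] then apply, and they now cover the sparsity pattern as well.

**Proposition 1.** *Suppose that $X$, $y$ and the queries $w_t$ have integer entries of absolute value at most $2^b$. Run the scheme modulo the least prime $q>\max\{2m,2^{3b+2}N\}$. With the load bound of Theorem 1:*

*(a) The server recovers each gradient exactly, and every scalar has $O(b+\log(2mN))$ bits.*

*(b) Any $k+2e$ replies suffice if at most $e$ of them are corrupted.*

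*(c) For any integer $0\le\tau\le k/(40L)$, the data and queries can be randomly masked so that everything received by any fixed set of $\tau$ workers is uniformly distributed, whatever $X$ and $y$ are.*

**Generalizations.** In many problems each training example touches a few rows of a large parameter table $w_1,\dots,w_p\in\mathbb R^d$. Consider

$$f(w)=\sum_{j=1}^N\phi\big(v_j,w_{u(j,1)},\dots,w_{u(j,c)}\big),\tag{3}$$

where the data consists of the vectors $v_j\in\mathbb R^d$ and the indices $u(j,a)\in[p]$.

**Theorem 2.** *Let $p\ge2$, let $c$ be a constant, and let $\phi$ be a polynomial of constant degree whose gradient has an arithmetic circuit of size $\gamma\ge d$. The gradient of (3) can be recovered exactly in one round from any $k$ of the $m$ workers, with messages of length $pd$ and load*

$$O\!\left(\Big(\frac{N\log p}{k}+p\Big)(\gamma+d\log p)\right).$$

For $N\ge kp$, the total load is $O(\eta^{-1}\log^2p)$ times the uncoded cost $N\gamma$. The MovieLens objective in [1] has the form (3) with $c=2$ and degree four, apart from a regularizer that the server can handle. Theorem 2 therefore encodes that whole nonconvex objective once, with no need to encode each alternating least-squares subproblem.

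## 4 Code Design

Put $\ell=\lceil L\rceil$ and $r=2^\ell$, so that $2/\rho\le r\le4p$.

**Strips.** Scan the rows of $X$, and close the current strip as soon as it has $r$ rows or at least $p$ nonzero entries. Each strip has fewer than $2p$ nonzero entries, and there are at most $n/r+N/p+1\le 3N/(2p)+1$ strips. After padding with zero rows and zero strips, we obtain exactly $Q=\lfloor3N/(2p)\rfloor+1$ pairs $(X^{(j)},y^{(j)})$, where $X^{(j)}$ is $r\times p$. Their gradients sum to $\nabla f$.

**A universal factorization.** We represent all strips by a single matrix-valued polynomial.

Index $r$ coordinates by $\{0,1\}^\ell$. For $1\le j\le2\ell-1$, let $B_j$ have a free parameter in position $(u,v)$ when $u$ and $v$ agree outside bit $\min\{j,2\ell-j\}$, and zeros elsewhere. Call $\Pi=B_{2\ell-1}\cdots B_1$ a *Beneš matrix*. Let $J$ be the lower triangular all-ones matrix, which computes prefix sums. Using three Beneš matrices with separate parameters, define

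$$\Psi=(\Pi_2-\Pi_3)\,J\,\Pi_1.\tag{4}$$

Next, let $W$ be the least perfect square that is at least $8p$. Fix a regular graph on $W$ vertices, of constant degree, whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\frac12,\frac12]$. A fixed power of the Margulis–Gabber–Galil graph has this property [18, Section 8]. Let $C_1,\dots,C_\ell$ be $W\times W$ matrices with free parameters on the edges of this graph and zeros elsewhere. Define

$$\Phi(\theta)=\big[\Psi_1\ \cdots\ \Psi_{\lceil W/r\rceil}\big]\,E'\,C_\ell\cdots C_1\,E.\tag{5}$$

Here $E$ and $E'$ pad a vector with zeros, the $\Psi_j$ are copies of (4) with separate parameters, and $\theta$ lists all parameters. The factors $C_j$ copy each coordinate of $w$ as often as it is needed. The blocks $\Psi_j$ scale the copies and add them into the correct rows.

**Lemma 1.** *Let $r=2^\ell$ with $\ell\ge1$. Over any field:*

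*(a) Every $r\times r$ matrix with at most one nonzero entry per column is a value of $\Psi$. The map $\Psi$ has $O(r\ell)$ parameters and degree at most $4\ell-2$. Multiplication by $\Psi$ or $\Psi^\top$ takes $O(r\ell)$ operations.*

*(b) If $r\le4p$, every $r\times p$ matrix with at most $2p$ nonzero entries is a value of $\Phi$. The map $\Phi$ has $O(p\ell)$ parameters and degree at most $5\ell-2$. Multiplication by $\Phi$ or $\Phi^\top$ takes $O(p\ell)$ operations.*

*The operation counts hold for all parameter values, and representing parameters can be found in polynomial time.*

The proof is in Appendix A.

**Encoding.** Write $X^{(j)}=\Phi(\theta_j)$ and group the strips into batches of $K=\lceil k/(10\ell)\rceil$. For each batch, pass a polynomial curve of degree less than $K$ through its $K$ vectors $(\theta_j,y^{(j)})$. Worker $i$ stores one point $(\widetilde\theta,\widetilde y)$ from each curve, and $\widetilde X_i$ is the stack of the corresponding matrices $\Phi(\widetilde\theta)$.

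These matrices may be dense, but they are as cheap to apply as the uncoded factorizations. The replies lie on a polynomial curve of degree less than $k$, so any $k$ of them determine the gradient. One factor $L$ in the load comes from the size of the network, and the other comes from its degree.

## 5 Redundancy Requirements

**Linear encodings of the data.** We first show that no fixed encoding matrix comes close to Theorem 1. Suppose worker $i$ stores $S_iX$, and may weight its rows by a fixed matrix $D_i$. Assume that for some $\epsilon<1$ and every $A$ with $|A|=k$, there are scalars $a_i$ such that

$$\Big\|\sum_{i\in A}a_iS_i^\top D_iS_i-I\Big\|\le\epsilon.\tag{6}$$

This covers the spectral condition of [1] and, with $\epsilon=0$, the exact schemes of [3, 4].

**Theorem 3.** *Assume (6), let $z\in[p]$, and put $N=nz$. There is a sparsity pattern $\Omega$ with $z$ positions in each row such that*

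$$\sum_{i=1}^m\dim\{S_iX:\ X\text{ is supported on }\Omega\}\ \ge\ \frac N2\min\Big\{s+1,\ \frac{1-\epsilon^2}{\rho}\Big\}.$$

The proof is in Appendix C. Since the theorem counts degrees of freedom, it applies whether $S_iX$ is stored as a dense array, as a sparse array, or as raw rows that are encoded on demand.

**Linear encodings of a representation.** One might hope that a better factorization, or a better code than polynomial interpolation, would remove a logarithm from Theorem 1. We rule out both possibilities at once. It suffices to consider $y=0$.

A *linearly coded representation of degree $\Delta$* consists of:

1. a polynomial map $H:\mathbb R^\nu\to\mathbb R^{p\times p}$ of degree at most $\Delta$, whose image contains $X^\top X$ for every $n\times p$ matrix $X$ with at most $N$ nonzero entries;
2. linear maps $S_i:\mathbb R^\nu\to\mathbb R^{\sigma_i}$, where worker $i$ stores $S_i\theta$;
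3. for every $A$ with $|A|=k$, arbitrary functions $F_{A,i}$ such that

$$H(\theta)w=\sum_{i\in A}F_{A,i}(S_i\theta,w)\qquad\text{for all }\theta,w.\tag{7}$$

The total storage is $\sigma=\sum_i\sigma_i$. Condition (7) allows unlimited computation at the workers, messages of any length, and any linear decoder that depends on $A$ and $w$. Our scheme has this form, with $H=\sum_j\Phi(\theta_j)^\top\Phi(\theta_j)$ and $\Delta=10\ell$.

**Theorem 4.** *Let $1\le k<m$ and $N\ge p$, and suppose that $L_0:=\ln\frac{p\min\{n,p\}}{17N}$ is positive. Every linearly coded representation of degree $\Delta$ satisfies*

$$\frac\sigma N\ \ge\ \min\left\{\frac{L_0^2}{320\ln\frac1{1-\eta}},\ \ \frac{(s+1)L_0}{12\ln(2\Delta)}\right\}.$$

The proof, in Appendix C, shows that tolerance to stragglers forces $H$ to have low weighted degree in suitable coordinates. The admissible monomials are counted by integer partitions, whose growth rate $e^{O(\sqrt R)}$ produces the square.

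We have $L_0=\Omega(L)$ when $n\le p$ and $\rho\le1/100$, and also when $n>p$ and $17N\le p^{1.99}$. In either case, suppose that $N\ge kp$, that $\eta$ is bounded away from one, and that $s\ge L^2/\eta$. Up to constants, the last condition describes the range in which Theorem 1 improves on replication. Then the optimal redundancy among linearly coded representations of degree $2^{O(L)}$ is

$$\Theta\big(\eta^{-1}\log^2(1/\rho)\big).$$

**Scope.** Theorem 4 does not cover arbitrary nonlinear encoders, nonadditive decoders or protocols with several rounds per gradient, and we do not claim optimality among these. Our results are asymptotic. The constants, especially the degree of the explicit expander, are large, and we report no experiments.

## Appendix A: Lemmas

**Proof of Lemma 1.** (a) By Beneš's theorem [11], every permutation of $\{0,1\}^\ell$ is a product of $2\ell-1$ permutations, the $j$th of which only swaps pairs that differ in bit $\min\{j,2\ell-j\}$. The factors can be found in polynomial time. A diagonal matrix can be absorbed into $B_1$. Hence every matrix with at most one nonzero entry in each row and each column is a value of $\Pi$.

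Let $Y$ have at most one nonzero entry per column. Choose $\Pi_1$ to multiply each input by the entry in its column, or by zero if there is none, and to place inputs belonging to the same row consecutively. If a nonzero row $a$ occupies positions $b_a,\dots,e_a$, then

$$(Yx)_a=(J\Pi_1x)_{e_a}-(J\Pi_1x)_{b_a-1},$$

where the second term is omitted if $b_a=1$. The indices $e_a$ are distinct, and so are the indices $b_a-1$. Each of the two selections therefore has at most one nonzero entry per row and column, and we take them as $\Pi_2$ and $\Pi_3$. This gives $\Psi=Y$.

Each $B_j$ has $2r$ parameters, and $J$ and $J^\top$ each take $r-1$ additions. The stated counts and degree follow from (4).

(b) We first check expansion. Let $G$ be the normalized adjacency matrix. For a nonempty vertex set $V$ with $|V|\le W/4$ and neighborhood $\Gamma(V)$,

$$|V|^2=\langle G\mathbf 1_V,\mathbf 1_{\Gamma(V)}\rangle^2\le|\Gamma(V)|\Big(\frac{|V|^2}W+\frac{|V|}4\Big)\le\frac{|\Gamma(V)|\,|V|}2.$$

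Thus $|\Gamma(V)|\ge2|V|$. By Hall's theorem, the vertices of any set of size at most $2p$ can be assigned two neighbors each, with all assigned neighbors distinct. A matching algorithm finds the assignment.

Let $Z$ be the given $r\times p$ matrix, and let $c_u\le2^\ell$ be the number of nonzero entries in column $u$. We choose $C_1,\dots,C_\ell$ in order, maintaining the following invariant. After $j$ layers, each *active* coordinate carries some $w_u$ and has a positive integer demand of at most $2^{\ell-j}$. The demands of the active coordinates carrying $w_u$ sum to $c_u$.

Initially, coordinate $u$ is active with demand $c_u$ whenever $c_u>0$. There are never more than $\sum_uc_u\le2p$ active coordinates, so each can be assigned two neighbors of its own. A coordinate with demand $c$ passes its value to these neighbors with demands $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$, omitting a neighbor whose demand would be zero. Set the corresponding entries of the next layer to one and all its other entries to zero. This preserves the invariant.

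After $\ell$ layers, exactly $c_u$ coordinates carry $w_u$. Associate them with the $c_u$ nonzero entries of column $u$. Then $Z=YC_\ell\cdots C_1E$ for an $r\times W$ matrix $Y$ with at most one nonzero entry per column. Pad $Y$, cut it into $r\times r$ blocks, and apply (a) to obtain (5).

The degree is at most $\ell+(4\ell-2)$. The numbers of parameters and operations are $O(W\ell+\lceil W/r\rceil r\ell)=O(p\ell)$. Transposing each factor gives the same count for $\Phi^\top$. ∎

The next lemma is Lagrange coding [5]. We include its short proof.

**Lemma 2.** *Let $P(\xi,w)$ be a polynomial map of total degree at most $D$ over a field with at least $2m$ elements. Let $0\le\tau\le k/(2D)$ be an integer, with the field finite if $\tau>0$, and put $K=\lceil k/D\rceil-\tau$. Given vectors $\xi_{c,j}$, for $c\in[C]$ and $j\in[K]$, one can store $C$ vectors $\widetilde\xi_{c,i}$ at each worker $i$, and send it a query $\widetilde w_i$, so that $\sum_{c,j}P(\xi_{c,j},w)$ is a data-independent linear combination of any $k$ of the replies*

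$$\sum_cP(\widetilde\xi_{c,i},\widetilde w_i).$$

*If $\tau=0$, the encoding is deterministic and $\widetilde w_i=w$. If $\tau>0$, everything received by any fixed $\tau$ workers is uniformly distributed.*

*Proof.* Choose distinct field elements $\zeta_1,\dots,\zeta_{K+\tau},\alpha_1,\dots,\alpha_m$. Let $\xi_c(x)$ be the polynomial of degree less than $K+\tau$ that equals $\xi_{c,j}$ at $\zeta_j$ for $j\le K$, and takes independent uniform values at the other $\tau$ points $\zeta_j$. Define $w(x)$ in the same way, with value $w$ at $\zeta_1,\dots,\zeta_K$ and fresh masks for each query. Put $\widetilde\xi_{c,i}=\xi_c(\alpha_i)$ and $\widetilde w_i=w(\alpha_i)$.

The reply of worker $i$ is $R(\alpha_i)$, where $R(x)=\sum_cP(\xi_c(x),w(x))$ has degree at most $D(\lceil k/D\rceil-1)\le k-1$. The desired sum is

$$\sum_{j=1}^KR(\zeta_j)=\sum_{i\in A}a_{A,i}R(\alpha_i),\qquad a_{A,i}=\sum_{j=1}^K\ \prod_{i'\in A\setminus\{i\}}\frac{\zeta_j-\alpha_{i'}}{\alpha_i-\alpha_{i'}}.$$

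For fixed data, the affine map from the $\tau$ masks of a curve to its values at $\tau$ of the points $\alpha_i$ is injective, because a nonzero polynomial of degree less than $K+\tau$ cannot have $K+\tau$ roots. It is therefore bijective, and these values are uniform. Fresh masks make each later query uniform given the past. ∎

The last lemma drives the lower bound. Fix linear maps $S_i:\mathbb R^\nu\to\mathbb R^{\sigma_i}$ with $\bigcap_i\ker S_i=\{0\}$, and put $\sigma=\sum_i\sigma_i$ and $\lambda=\ln(m/s)$, where $1\le s<m$. Call a real polynomial $\varphi(\theta)$ *recoverable* if, for every $A$ with $|A|=m-s$, it can be written as $\sum_{i\in A}F_i(S_i\theta)$ for some functions $F_i$.

**Lemma 3.** *There are linear coordinates $x_1,\dots,x_\nu$ on $\mathbb R^\nu$ such that every monomial $\prod_ax_a^{e_a}$ of every recoverable polynomial satisfies*

$$\sum_{a\,\ge\,3\sigma/(s+1)}a\,e_a\ \le\ 6\sigma\lambda.\tag{8}$$

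*Proof.* For $B\subseteq[m]$, let $U_B$ be the space of linear forms spanned by the rows of the $S_i$ with $i\in B$. Its annihilator is $U_B^\perp=\bigcap_{i\in B}\ker S_i$.

*Step 1: choice of coordinates.* For $t\in(0,1]$, let the random set $\mathcal B_t$ contain each worker independently with probability $t$. Call a linear form *$t$-visible* if it lies in $U_{\mathcal B_t}$ with probability at least $1/2$. Let $Z_t$ be the span of the $t$-visible forms.

Take a basis of $Z_t$ consisting of $t$-visible forms. In expectation at least half of them lie in $U_{\mathcal B_t}$, so

$$\dim Z_t\le2\,\mathbb E\dim U_{\mathcal B_t}\le2t\sigma.$$

The spaces $Z_t$ increase with $t$. Choose a basis $x_1,\dots,x_\nu$ of the linear forms such that each $Z_t$ is spanned by an initial segment, and let $v_1,\dots,v_\nu$ be the dual basis. Put $t_a=a/(3\sigma)$, which is at most $1/3$ because $\nu\le\sigma$. Since $\dim Z_{t_a}<a$, we have $v_a\in Z_{t_a}^\perp$.

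*Step 2: splitting a direction.* Let $t\ge1/(s+1)$, let $T\subseteq[m]$ have $|T|\ge s+1$, and put $b=\lfloor t|T|\rfloor\ge t|T|/2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [19]. Hence $|\mathcal B_t\cap T|\ge b$ with probability at least $1/2$. It follows that

$$\bigcap_{B\subseteq T,\ |B|=b}U_B\ \subseteq\ Z_t,\qquad\text{and so}\qquad Z_t^\perp\ \subseteq\sum_{B\subseteq T,\ |B|=b}U_B^\perp.$$

Thus every vector in $Z_t^\perp$ is a sum of vectors, each annihilated by $S_i$ for at least a fraction $t/2$ of the workers $i\in T$.

*Step 3: vanishing derivatives.* Let $\varphi$ be recoverable. Take indices $a_1,\dots,a_g\ge3\sigma/(s+1)$, with repetitions allowed, such that $\sum_jt_{a_j}>2\lambda$. We claim that

$$\partial_{v_{a_1}}\cdots\partial_{v_{a_g}}\varphi=0.\tag{9}$$

Start with $T=[m]$. Split $v_{a_1}$ by Step 2 and expand (9) by multilinearity. In each term, remove from $T$ the workers that annihilate the chosen summand. If $|T|\le s$, stop expanding that term. Otherwise split $v_{a_2}$ with respect to the new $T$, and continue.

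Every branch stops. Indeed, a branch that did not stop would end with

$$s<|T|\le m\prod_j(1-t_{a_j}/2)<me^{-\lambda}=s.$$

So (9) is a sum of terms $\partial_{u_1}\cdots\partial_{u_g}\varphi$, each with a set $A$ of $m-s$ workers such that every $i\in A$ has $S_iu_j=0$ for some $j$.

Write $\varphi=\sum_{i\in A}F_i(S_i\theta)$ for this set $A$. The finite differences in the directions $\varepsilon u_1,\dots,\varepsilon u_g$ commute, and each summand is annihilated by one of them. Their product therefore annihilates $\varphi$. Dividing by $\varepsilon^g$ and letting $\varepsilon\to0$ gives $\partial_{u_1}\cdots\partial_{u_g}\varphi=0$. This proves (9).

Finally, if $\prod_ax_a^{e_a}$ occurs in $\varphi$, then applying $\partial_{v_a}^{e_a}$ for all $a\ge3\sigma/(s+1)$ leaves a nonzero polynomial. By (9), the sum of $t_ae_a$ over these $a$ is at most $2\lambda$, which is (8). ∎

## Appendix B: Proofs of Theorem 1, Proposition 1 and Theorem 2

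### B.1 Proof of Theorem 1

Form the $Q$ strips of Section 4, and use Lemma 1(b) to write $X^{(j)}=\Phi(\theta_j)$. Define

$$P\big((\theta,y),w\big)=\Phi(\theta)^\top\big(\Phi(\theta)w-y\big).$$

This map has total degree at most $2(5\ell-2)+1\le D:=10\ell$, and

$$\sum_jP\big((\theta_j,y^{(j)}),w\big)=X^\top(Xw-y).$$

Apply Lemma 2 with $\tau=0$ and $C=\lceil Q/K\rceil$, filling the last batch with zero strips. Let $(\widetilde X_i,\widetilde y_i)$ be the stack of the $C$ pairs $(\Phi(\widetilde\theta),\widetilde y)$ at worker $i$. Its reply is then $g_i(w)$, so Lemma 2 gives (2).

By Lemma 1(b) and $r\le4p$, each coded strip contributes $O(p\ell)$ to the load. Since $K\ge\max\{1,k/(2D)\}$, the load is

$$O(Cp\ell)=O\Big(\Big(\frac N{pK}+1\Big)p\ell\Big)=O\Big(\frac{N\ell^2}k+p\ell\Big).$$

The theorem follows from $\ell\le2L$. ∎

### B.2 Proof of Proposition 1

(a) Each entry of $X^\top(Xw-y)$ has absolute value at most $2^{3b}(N+n)<q/2$, so its residue modulo $q$ determines it. Bertrand's postulate bounds the size of $q$.

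(b) Each coordinate of the replies is the evaluation of a polynomial of degree less than $k$. Two distinct such polynomials differ in at least $2e+1$ of any $k+2e$ points, so $e$ errors can be corrected.

(c) We have $\tau\le k/(40L)\le k/(2D)$, so Lemma 2 applies. The bound $K\ge\max\{1,k/(2D)\}$ still holds, and the load estimate is unchanged. ∎

### B.3 Proof of Theorem 2

In this proof let $r=2^\ell$ be the least power of two that is at least $p$. Regard $w$ as an $r\times d$ matrix, padded with zero rows. Divide the terms of (3) into $\lceil N/r\rceil$ groups of $r$. Give each genuine term the weight $\chi_j=1$ and each padding term the weight $\chi_j=0$.

Within a group, let $Y_a$ be the $r\times r$ matrix whose $j$th column is the coordinate vector with index $u(j,a)$. By Lemma 1(a), $Y_a=\Psi(\theta_a)$ for some $\theta_a$. The gradient of the group is $\sum_{a=1}^c\Psi(\theta_a)G_a$, where row $j$ of $G_a$ is

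$$\chi_j\,\nabla_a\phi\Big(v_j,\big(\Psi(\theta_1)^\top w\big)_j,\dots,\big(\Psi(\theta_c)^\top w\big)_j\Big)$$

and $\nabla_a$ denotes the gradient in the $a$th table argument.

This is a polynomial map of degree $O(\ell)$ in $(\theta,\chi,v,w)$, and it is the same map for every group. Storing its arguments and evaluating it costs $O(r(\gamma+d\ell))$. Lemma 2 assigns $O(N\ell/(rk)+1)$ coded groups to each worker, which gives the stated load. ∎

## Appendix C: Proofs of Theorem 3 and Theorem 4

### C.1 Proof of Theorem 3

Choose the supports of the rows as independent uniform $z$-subsets of $[p]$. The support $\mathcal J$ of any fixed column then contains each $j\in[n]$ independently with probability $\rho=z/p$. Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^n$, and put

$$V_i(\mathcal J)=\operatorname{span}\{S_i\mathbf e_j:j\in\mathcal J\},\qquad R=\mathbb E\sum_i\dim V_i(\mathcal J).$$

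The map $X\mapsto S_iX$ acts on each column separately, so the sum in the theorem has expectation $pR$.

Let $\pi_{ij}$ be the probability that $S_i\mathbf e_j\notin V_i(\mathcal J\setminus\{j\})$. This event is independent of whether $j\in\mathcal J$. The vectors $S_i\mathbf e_j$ with $j\in\mathcal J$ for which it occurs are linearly independent. Hence

$$R\ge\rho\sum_{i,j}\pi_{ij}.$$

Call $j$ *exceptional* if $S_i\mathbf e_j\notin V_i(\mathcal J)$ for at least $s+1$ workers $i$. The expected number of exceptional indices is at most $\sum_{i,j}\pi_{ij}/(s+1)\le R/(\rho(s+1))$.

If $j$ is not exceptional, there is a set $A$ of $k$ workers with $S_i\mathbf e_j\in V_i(\mathcal J)$ for all $i\in A$. Applying (6) to $\mathbf e_j$ shows that $\mathbf e_j$ lies within distance $\epsilon$ of the space

$$V=\sum_{i=1}^mS_i^\top D_iV_i(\mathcal J).$$

The $j$th diagonal entry of the orthogonal projection onto $V$ is therefore at least $1-\epsilon^2$. Taking the trace, at most $\dim V/(1-\epsilon^2)$ indices are not exceptional. Since $\mathbb E\dim V\le R$,

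$$n\le\frac R{\rho(s+1)}+\frac R{1-\epsilon^2}.$$

Thus $pR\ge\frac N2\min\{s+1,(1-\epsilon^2)/\rho\}$, and some pattern attains at least this expectation. ∎

### C.2 Proof of Theorem 4

By (7), $H$ is invariant under translation by $\bigcap_i\ker S_i$. Passing to the quotient, we may assume that this intersection is zero. Taking $w$ to be a coordinate vector in (7) shows that every entry of $H$ is recoverable. Note that $\lambda=\ln(m/s)=\ln\frac1{1-\eta}$.

*Many independent products.* Put $n_0=\min\{n,\lfloor p/2\rfloor\}$ and $h=\lceil N/2\rceil$. Consider the $n\times p$ matrices

$$X=\begin{bmatrix}I_{n_0}&B\\0&0\end{bmatrix},$$

where $B$ is a zero-one matrix with exactly $h$ ones. Since $N\ge p$, each such $X$ has at most $N$ nonzero entries. The block $B$ has $M_0=n_0(p-n_0)\ge p\min\{n,p\}/6$ positions, so $\ln(M_0/h)\ge L_0+1$.

The upper right block of $X^\top X$ equals $B$. Let $\varphi_1,\dots,\varphi_{M_0}$ be the entries of $H$ in this block. For each $h$-subset $I\subseteq[M_0]$, there is a point $\theta_I$ at which these entries form the indicator vector of $I$. The product $\prod_{j\in I}\varphi_j$ equals one at $\theta_I$ and zero at $\theta_{I'}$ for every other $h$-subset $I'$. These products are therefore linearly independent, and their number is

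$$\binom{M_0}h\ge(M_0/h)^h\ge e^{h(L_0+1)}.\tag{10}$$

*Few available monomials.* Use the coordinates of Lemma 3. Call $x_a$ *early* if $a<3\sigma/(s+1)$ and *late* otherwise. Every monomial of every product above has total degree at most $h\Delta$. By (8), its late exponents also satisfy $\sum ae_a\le R:=6\sigma\lambda h$.

There are $a_0\le3\sigma/(s+1)$ early variables. Weighting a monomial of degree $j$ by $e^{h-j/\Delta}$, which is at least one for $j\le h\Delta$, bounds the number of choices for the early exponents by

$$e^h\big(1-e^{-1/\Delta}\big)^{-a_0}\le e^h(2\Delta)^{3\sigma/(s+1)}.$$

Similarly, for any $u>0$, the number of choices for the late exponents is at most

$$e^{uR}\prod_{a\ge1}\frac1{1-e^{-ua}}=\exp\Big(uR+\sum_{j\ge1}\frac1{j(e^{uj}-1)}\Big)\le\exp\Big(uR+\frac{\pi^2}{6u}\Big).$$

This is the classical bound on integer partitions. With $u=\pi/\sqrt{6R}$, it equals $\exp(2\pi\sqrt{\sigma\lambda h})$.

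*Comparison.* The number of independent products in (10) cannot exceed the number of available monomials. Therefore

$$hL_0\le\frac{3\sigma\ln(2\Delta)}{s+1}+2\pi\sqrt{\sigma\lambda h}.$$

One of the two terms on the right is at least $hL_0/2$. Since $h\ge N/2$, this gives

$$\sigma\ge\frac{N(s+1)L_0}{12\ln(2\Delta)}\qquad\text{or}\qquad\sigma\ge\frac{NL_0^2}{32\pi^2\lambda}.$$

The theorem follows from $32\pi^2<320$. ∎
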